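# An Exponential Separation between Posterior Sampling and Optimism in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for factored Markov decision processes (MDPs) grow as $\sqrt T$ in the elapsed time $T$, for posterior sampling and optimism alike. We establish that, under a smooth prior, the two principles learn at different rates. Unmodified posterior sampling (PSRL) has expected regret $O(d^2\log^2T)$ in every factored MDP with $d$ unknown parameters. The bound needs no gap or margin condition, and its dependence on $T$ is optimal. No choice of confidence sets allows optimism to match it. There are factored MDPs of description length $\mathrm{polylog}\,T$, with one uniformly distributed unknown parameter, on which every optimistic algorithm has expected regret $\Omega(T^{1/6})$. For confidence sets of the usual width, including those of UCRL-Factored, the lower bound rises to $\tilde\Omega(T^{1/3})$. We show that the exponent $1/3$ is exact for this class.

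## 1 Introduction

A factored MDP describes an exponentially large system through a collection of small tables [1]. Osband and Van Roy [2] showed that such a system can be learned with regret $\tilde O(\sqrt T)$, with a constant polynomial in the size of the tables. They gave two algorithms. PSRL [3, 4] plans in a model drawn from the posterior. UCRL-Factored, which adapts UCRL2 [5], plans in the most favorable model in a confidence set. Later work sharpened the dependence on the tables and the horizon, keeping the rate $\sqrt T$ [6, 7, 8].

The two guarantees in [2] look alike because they share a proof, in which posterior sampling inherits the bound of an optimistic algorithm [9]. This leaves open whether either principle is really better. Osband and Van Roy [10] later argued that PSRL gains polynomial factors in the number of states and the horizon, because tractable optimistic algorithms use loose, rectangular confidence sets. Goo and Hong [11] recently proved that PSRL attains the minimax $\sqrt T$ rate, to leading order, in tabular MDPs under arbitrary priors. Optimism attains that rate too. The examples of Lattimore and Szepesvári [12] defeat both principles, and concern the constant in front of $\log T$.

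The priors used in practice have densities, and for these $\sqrt T$ need not be the right rate. In multi-armed bandits it is $\log^2T$, as Lai [13] showed asymptotically and Atsidakou et al. [14] showed in finite time. Both analyses integrate a gap-dependent bound for an optimistic algorithm over the prior. Gap-dependent bounds also exist for tabular MDPs [15], and other fast rates in reinforcement learning assume a margin or curvature condition [16, 17]. These tools do not settle the factored case, where there are exponentially many states and every model can have an exponentially small gap. Smoothness is not sufficient on its own either: a linear bandit with a Gaussian prior can force regret of order $\sqrt T$ [18].

We determine the rates of both principles in factored MDPs with smooth priors. For PSRL the rate is $\log^2T$, with a polynomial constant, for every graph and for correlated priors. For optimism with confidence sets of the usual width it is $T^{1/3}$, up to logarithms. The separation already occurs with one unknown parameter, so it is not caused by rectangular confidence sets. It arises when the informative policy is best only in the middle of the plausible range. An optimist never tries that policy, while PSRL tries it with its posterior probability.

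As in [2], our subject is statistical efficiency, and we assume access to a planner.

## 2 Problem formulation

An agent interacts with an unknown MDP $M^*$ in episodes of length $\tau$, each started from a known distribution. A policy $\mu$ maps a state and a time step to an action. Its value $V^\mu(M)$ is the expected total reward of an episode, and $V^*(M)=\max_\mu V^\mu(M)$.

Fix $T\ge2$ and let $N=\lceil T/\tau\rceil$. If the agent follows $\mu_k$ in episode $k$, then
$$\mathrm{Regret}(T)=\sum_{k=1}^N\big(V^*(M^*)-V^{\mu_k}(M^*)\big).$$
Expectations include the draw of $M^*$ from a prior $\phi$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only, as does $O(\cdot)$ in the remaining sections.

## 3 Factored MDPs and smooth priors

The state space is $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_m$, and $\mathcal X=\mathcal S\times\mathcal A$ is also a product of finite sets. For a set of coordinates $Z$, called a scope, $x[Z]$ is the restriction of $x\in\mathcal X$ to $Z$.

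**Definition 1 (Factored MDP).** At the state-action pair $x$, component $j$ of the next state is drawn from $P_j(\cdot\mid x[Z_j^P])$. The reward is a sum of $l$ separately observed terms drawn from $R_i(x[Z_i^R])$. All these draws are independent. Term $i$ has mean in $[0,C_i]$ and $C_i$-sub-Gaussian noise. We write $C=\sum_iC_i$.

The scopes are known. A *row* is a factor together with a value of its scope. We describe the rows by parameters in $[0,1]$:

- A reward row has one parameter, its mean divided by $C_i$.
- A transition row with outcomes $1,\dots,K$ has $K-1$ parameters. The $o$th is the probability of outcome $o$ given that the outcome is at least $o$.

Any subset of the parameters may be known. The others form a vector $\theta\in[0,1]^d$, which determines all values.

An episode *uses* a reward parameter if it visits its row. It uses the $o$th parameter of a transition row if it draws an outcome at least $o$ from that row. Let $n_{c,k}$ be the number of episodes before $k$ that used parameter $c$.

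**Definition 2 (Smooth prior).** Let $L\ge1$ and $0<\alpha\le1$. A prior is $(L,\alpha)$-smooth if each $\theta_c$, conditionally on the other coordinates, satisfies the following.

- A reward parameter has density at most $L$.
- A transition parameter has density at most $L(\theta_c(1-\theta_c))^{\alpha-1}$ on $(0,1)$. It may also have atoms at $0$ and $1$.

Independent Dirichlet rows meet the second condition for suitable $L$ and $\alpha$, since their parameters are independent Beta variables. Uniform rows on $K$ outcomes meet it with $L=K$ and $\alpha=1$.

**Definition 3 (Optimistic algorithms).** Suppose that in episode $k$ an algorithm selects $\theta_k\in[0,1]^d$ and follows a policy optimal for $\theta_k$.

- It is *optimistic* if, for every $M^*$, with probability at least $0.9$ we have $V^*(\theta_k)\ge V^*(\theta^*)$ for all $k\le N$.
- It is *$\beta$-accurate* if, for every $M^*$, with probability at least $0.9$ we have $n_{c,k}(\theta_{k,c}-\theta_c^*)^2\le\beta$ for all $c$ and all $k\le N$.

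An algorithm that maximizes $V^*$ over valid confidence sets is optimistic. The sets may have any shape and may depend on $\phi$ and $T$. The definition does not cover methods that plan in a model known to be false, for instance by adding bonuses to known rewards.

## 4 Results

Our first result applies to every graph structure.

**Theorem 1 (Expected regret for PSRL under a smooth prior).** If $\phi$ is $(L,\alpha)$-smooth, then PSRL with an $\epsilon_0$-optimal planner satisfies
$$\mathbb E[\mathrm{Regret}(T)]\lesssim C\tau^2d^2\,(\tau+L/\alpha)\log^2T+\epsilon_0T .$$

Our second result rules out such a bound for optimism. A *small instance* is a factored MDP with the following properties:

- It has $\tau=4$ and $C=O(1)$.
- It has $O(\log T)$ state and action factors, each with at most four values, and $O(\log^2T)$ reward factors.
- Every scope has at most four coordinates.
- It has one unknown parameter, which is uniform on $[0,1]$.

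**Theorem 2 (Lower bounds for optimism).** Let $T$ exceed a universal constant.

(a) There is a small instance on which every optimistic algorithm has $\mathbb E[\mathrm{Regret}(T)]\gtrsim T^{1/6}$.

(b) For each $\beta\in[1,T^{1/3}]$, there is a small instance on which every $\beta$-accurate optimistic algorithm has $\mathbb E[\mathrm{Regret}(T)]\gtrsim T^{1/3}/\sqrt\beta$.

The next result shows that neither the exponent $1/3$ nor the rate $\log^2T$ can be improved. Part (b) is a version of Lai's lower bound [13], included for completeness.

**Theorem 3 (Matching bounds).**

(a) The algorithm UCRL-Angle of Section 6 is optimistic and $O(\log(dT))$-accurate. Under every $(L,\alpha)$-smooth prior it satisfies
$$\mathbb E[\mathrm{Regret}(T)]\lesssim C\tau^2d^2\,(\tau+L/\alpha)\,T^{1/3}\log(dT).$$

(b) There is a problem with $C=\tau=d=L=\alpha=1$ on which every algorithm has $\mathbb E[\mathrm{Regret}(T)]\gtrsim\log^2T$ for all large $T$.

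We record two consequences for the algorithms of [2], both with exact planning. We give UCRL-Factored every known parameter and a small constant confidence parameter. On a small instance it is then optimistic and $O(\log T)$-accurate.

**Corollary 1 (Exponential separation).** For all large $T$ there is a small instance on which
$$\mathbb E[\mathrm{Regret}^{\rm PSRL}(T)]\lesssim\log^2T,\qquad \mathbb E[\mathrm{Regret}^{\text{UCRL-Factored}}(T)]\gtrsim \frac{T^{1/3}}{\sqrt{\log T}} .$$

**Corollary 2 (Clean bounds for PSRL in a symmetric problem).** Suppose there are $m$ transition factors with $K$ values each and at most $m$ reward factors with $C_i=1$, and that every factor has $J$ rows. Under independent uniform priors on the transition rows and reward means,
$$\mathbb E[\mathrm{Regret}(T)]\lesssim m^3J^2K^2\tau^2(\tau+K)\log^2T .$$

This follows from $C\le m$, $d\le mJK$ and $L=K$. The earlier $\sqrt T$ bounds still apply, and Corollary 2 improves on them after polynomially many episodes.

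## 5 Confidence sets

We first represent an episode as a sequence of coin flips, with one coin for each parameter. To draw from a transition row, flip its coins in order until one shows heads. If none does, take the last outcome. No transition is drawn after the final action.

For the purpose of computing values, replace a reward with parameter $\theta_c$ by a coin with heads probability $(1+\theta_c)/3$. This coin pays $2C_i$ on heads and $-C_i$ on tails, so its mean is $C_i\theta_c$.

Each coin is now flipped at most $\tau$ times per episode, and the total payment $R$ satisfies $|R|\le B:=2\tau C$. A coin is flipped exactly when its parameter is used.

Write the heads probability of coin $c$ as $\sin^2y_c$, with angle $y_c\in[0,\pi/2]$. Values are then defined for all $y\in[0,\pi/2]^d$. Put $\omega(x)=\min\{x,\pi/2-x\}$. By a change of variables, under a smooth prior the conditional density of $y_c^*$ on $(0,\pi/2)$ is
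$$\lesssim L\,\omega(y_c)^{2\alpha-1}.\tag{1}$$

Take the first observation of parameter $c$ from each episode that uses it. Given $M^*$, we may draw these observations in advance as an i.i.d. sequence. Let $\hat y_c(n)$ be the angle that corresponds to the average of the first $n$ of them. For a reward we use the observed rewards and clip their average to $[0,C_i]$. Set $\hat y_c(0)=\pi/4$. Then
$$\mathbb P\big(|\hat y_c(n)-y_c^*|>r\mid M^*\big)\le2e^{-nr^2}.\tag{2}$$
For a transition this is Chernoff's bound, since coins whose angles differ by $r$ have relative entropy at least $-2\log\cos r\ge r^2$. For a reward it follows from the sub-Gaussian tail bound and $|dy_c/d\theta_c|\le1/\sqrt8$.

Let $w_c^\mu(y)$ be the probability that an episode under $\mu$ flips coin $c$ at least once. This probability does not depend on $y_c$. Write $a_{c,k}=w_c^{\mu_k}(y^*)$.

**Lemma 1 (Counting visits).** For any algorithm and any nonnegative function $\Phi(n)$ of $n$, $y^*$ and $\hat y_c(n)$,
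$$\mathbb E\sum_{k\le N}a_{c,k}\Phi(n_{c,k})\le\sum_{n<T}\mathbb E\,\Phi(n).$$
Moreover, $G_{c,n}=\sum_{k\le N}a_{c,k}\mathbf 1\{n_{c,k}=n\}$ satisfies $\mathbb EG_{c,n}^2\le2$.

*Proof.* Given $M^*$, the history and $\mu_k$, the count increases in episode $k$ with probability $a_{c,k}$. It leaves each value $n$ at most once, which proves the first claim. For the same reason, the part of $G_{c,n}$ from episode $k$ onward has conditional expectation at most one. Expanding the square gives $\mathbb EG_{c,n}^2\le2\,\mathbb EG_{c,n}\le2$. ∎

## 6 Algorithms

Let $\Gamma$ be a fixed planner, possibly randomized, that returns an $\epsilon_0$-optimal policy for a given model.

**PSRL (Posterior sampling).** In episode $k$:

1. Draw $M_k$ from the posterior.
2. Follow $\mu_k=\Gamma(M_k)$.

**UCRL-Angle (Optimism).** Set $\lambda=\log(20dT^2)$. In episode $k$:

1. Form the set of parameter vectors whose angles satisfy $n_{c,k}\big(y_c-\hat y_c(n_{c,k})\big)^2\le\lambda$ for all $c$.
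2. Choose $y_k$ in this set to maximize $V^*$.
3. Follow a policy $\mu_k$ that is optimal for $y_k$.

PSRL is the algorithm of [2, 3, 4]; coins and angles enter only its analysis. UCRL-Angle is a variant of UCRL-Factored with intervals for the angles in place of $L_1$ balls.

## 7 Analysis

Normalize values by
$$U^\mu=\frac{V^\mu}{8B\tau},\qquad F=\max_\mu U^\mu,\qquad\epsilon=\frac{\epsilon_0}{8B\tau}.$$
Standard analyses bound the regret by the error in the value of one policy, which is of first order in the parameter error. We bound it by the error in the *difference* between two values. That error is of second order unless two nearly optimal policies have different slopes, and we show that a smooth prior makes this rare.

### 7.1 Perturbing a fixed policy

**Lemma 2 (Derivative bounds).** For all $\mu$, $c$ and $y$,
$$|\partial_c^2U^\mu(y)|\le w_c^\mu(y),\qquad|\partial_cU^\mu(y)|\le\omega(y_c)\,w_c^\mu(y).$$

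*Proof.* By continuity we may take $y$ in the interior. Let $P_y$ be the law of the record of an episode, meaning its initial state and all its flips. Let $\sigma_c=\partial_c\log P_y$.

Each flip of $c$ adds $2\cot y_c$ to $\sigma_c$ on heads and $-2\tan y_c$ on tails. These increments have conditional mean zero and conditional variance four, so
$$\mathbb E_y\sigma_c^2\le4\tau w_c^\mu(y).\tag{3}$$
We have $\partial_c^2P_y=P_y(\sigma_c^2+\partial_c\sigma_c)$ and $\partial_c\sigma_c\le0$. Since $\partial_c^2P_y$ sums to zero, $\mathbb E_y|\partial_c\sigma_c|=\mathbb E_y\sigma_c^2$. Hence $|\partial_c^2V^\mu|\le8B\tau w_c^\mu$.

Finally, $V^\mu$ is a polynomial in $\sin^2y_c$, so $\partial_cV^\mu$ vanishes at $y_c=0$ and $y_c=\pi/2$. Integrating from the nearer endpoint gives the second bound. ∎

Let $H(x,y)=\|\sqrt{P_x}-\sqrt{P_y}\|_2$. We use the following form of the subadditivity of Hellinger distance, a known tool (see [19]). Appendix A gives a proof.
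$$H(x,y)^2\le12\,\tau\sum_cw_c^\mu(y)(x_c-y_c)^2.\tag{4}$$

**Lemma 3 (Stability on a box).** Fix $\mu$, $y$ and $z$. Put $u=z-y$ and $\eta=\tau\sum_cw_c^\mu(y)u_c^2$. If every $x_c$ lies between $y_c$ and $z_c$, then for each $c$,
$$w_c^\mu(x)\le2w_c^\mu(y)+24\eta,\qquad|u_c|\,|\partial_cU^\mu(x)-\partial_cU^\mu(y)|\lesssim\eta .$$

*Proof.* The first claim follows from (4) and $\sqrt{w_c^\mu(x)}\le\sqrt{w_c^\mu(y)}+H(x,y)$. Since $|u_c|\le\pi/2$, it implies $u_c^2w_c^\mu(x)\lesssim\eta$.

Let $x^\circ$ be $x$ with coordinate $c$ replaced by $y_c$. Lemma 2 gives
$$|u_c|\,|\partial_cU^\mu(x)-\partial_cU^\mu(x^\circ)|\le u_c^2w_c^\mu(x)\lesssim\eta .$$
If $y_c$ is an endpoint, the derivatives at $x^\circ$ and $y$ both vanish. Otherwise $\sigma_c$ is the same function of the record at these two points. Then Cauchy–Schwarz, (3) and (4) give
$$|\partial_cV^\mu(x^\circ)-\partial_cV^\mu(y)|=\Big|\sum R\sigma_c(P_{x^\circ}-P_y)\Big|\lesssim B\sqrt{\eta\,\tau\,\big(w_c^\mu(x)+w_c^\mu(y)\big)} .$$
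Multiplying by $|u_c|/(8B\tau)$ completes the proof. ∎

### 7.2 Kinks of the optimal value

**Definition 4 (Kinks).** Fix a coin $c$, a level $v>0$ and a width $h>0$. For policies $\mu,\mu'$ let $\gamma=|\partial_cU^\mu(y)-\partial_cU^{\mu'}(y)|$. The ordered pair $(\mu,\mu')$ is a *$(v,h)$-kink at $y$* if
$$w_c^\mu(y)\le v,\qquad U^\mu(y)\ge F(y)-\epsilon,\qquad F(y)-U^{\mu'}(y)+\epsilon\le h\gamma .$$
Its *size* is $\gamma/\max\{v,w_c^{\mu'}(y)\}$. Let $\kappa_{c,v}(y,h)$ be the largest size of such a kink, or zero if there is none.

Thus a kink is a competitor that would catch up, to first order, if $y_c$ moved by $h$. Its size compares the difference in slopes with the rate at which the coin is observed. By Lemma 2, $\kappa_{c,v}\le2\omega(y_c)\le2$.

The next lemma takes the place of a gap assumption. Its bound depends neither on the number of policies nor on $v$. It is in the spirit of the isolation lemma [20] and its use in smoothed analysis [21], which concern linear objectives.

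**Lemma 4 (Kinks are small on average).** Under an $(L,\alpha)$-smooth prior,
$$\mathbb E\,\kappa_{c,v}(y^*,h)\lesssim Lh/\alpha .$$

*Proof.* Condition on all coordinates except $c$. Write $f_\mu(x)$ and $\kappa(x)$ for $U^\mu$ and $\kappa_{c,v}$ as functions of the remaining angle. The numbers $w_\mu=w_c^\mu$ do not depend on $x$.

If no policy has $w_\mu\le v$, then $\kappa=0$. Otherwise let $\mu_x$ maximize $f_\mu(x)$ among such policies, and put $g(x)=f'_{\mu_x}(x)$.

*Step 1: reduce to $\mu_x$.* Suppose $\kappa(x)>0$ is attained by $(\mu,\mu')$, with slope difference $\gamma$. Then $\mu_x$ is also $\epsilon$-optimal at $x$. Some $\nu\in\{\mu,\mu'\}$ has $\gamma_x:=|f'_\nu(x)-g(x)|\ge\gamma/2$. Put $W_x=\max\{v,w_\nu\}$. Since $\epsilon\le h\gamma$, for either choice of $\nu$ we have
$$F(x)-f_\nu(x)+\epsilon\le4h\gamma_x,\qquad\kappa(x)\le2\gamma_x/W_x.\tag{5}$$

*Step 2: telescope.* Let $I$ be an interval of length $\Lambda$ on which $\omega\le2\Lambda$. Take points $x_1<\dots<x_q$ in $I$, at least $8h$ apart, at which $\kappa>0$ and $f'_\nu>g$. Use the subscript $i$ for quantities at $x_i$, and put $t=x_{i+1}-x_i$.

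Since $\mu_{i+1}$ is $\epsilon$-optimal at $x_{i+1}$, Lemma 2 and (5) give
$$f_{\mu_{i+1}}(x_{i+1})\ge f_{\nu_i}(x_{i+1})-\epsilon\ge F(x_i)-4h\gamma_i+(g_i+\gamma_i)t-W_it^2/2 .$$
Expanding $f_{\mu_{i+1}}$ around $x_{i+1}$ gives
$$f_{\mu_{i+1}}(x_{i+1})\le F(x_i)+g_{i+1}t+vt^2/2 .$$
Together with $t\ge8h$ and $v\le W_i$, these yield
$$\gamma_i/2\le g_{i+1}-g_i+W_it.\tag{6}$$

The function $f_{\mu_{i+1}}-f_{\mu_i}$ is nonpositive at $x_i$ and nonnegative at $x_{i+1}$. Its derivative is therefore nonnegative somewhere between them, and Lemma 2 gives $g_{i+1}-g_i+vt\ge0$. Dividing (6) by $W_i\ge v$ and using (5), we obtain
$$\kappa(x_i)\le4\Big(\frac{g_{i+1}-g_i+vt}{W_i}+t\Big)\le4\Big(\frac{g_{i+1}-g_i}{v}+2t\Big).$$
The right side telescopes. Since $|g|\le2\Lambda v$ and $\kappa(x_q)\le4\Lambda$, we get $\sum_i\kappa(x_i)\le28\Lambda$. By reflection, the same holds for points at which $f'_\nu<g$.

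*Step 3: integrate.* Cut $I$ into consecutive pieces of length $h$, the last possibly shorter. Points taken from every ninth piece are at least $8h$ apart. By Step 2, the suprema of $\kappa$ over the pieces sum to at most $9\cdot2\cdot28\Lambda$. Hence $\int_I\kappa\lesssim\Lambda h$.

Apply this to the two intervals that form $\{\Lambda\le\omega\le2\Lambda\}$, for $\Lambda=2^{-i}\pi/8$ and $i\ge0$. By (1), they contribute $\lesssim L\Lambda^{2\alpha}h$ to the expectation. The sum over $i$ is $\lesssim Lh/\alpha$. Atoms at the endpoints contribute nothing, since $\kappa$ vanishes there. ∎

### 7.3 Comparing two models

The optimal policy may use a coin much more often than the learner does, and Lemma 1 controls only the learner's visits. We deal with this by treating the true and sampled models symmetrically. For each coin we then choose which of the two models to charge.

Take the levels $v=2^{-i}$ for $0\le i\le\lceil\log_2T\rceil$. List the corresponding numbers $\kappa_{c,v}(y,h)$ in decreasing order as $\kappa_c^{(0)}\ge\kappa_c^{(1)}\ge\cdots$, followed by zeros. Given a count $n_c$ and a center $\hat y_c$, define
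$$Y_c(y)=\sum_{r\in\{2,1,1/2,\dots\}}r\Big[\kappa_c^{(j)}(y,2dr)+2^j\,\mathbf 1\{|y_c-\hat y_c|>r/4\}\,\kappa_c^{(0)}(y,2dr)\Big],\qquad j=\Big\lfloor\frac{n_cr^2}{128}\Big\rfloor .$$

**Lemma 5 (Symmetric regret decomposition).** Let $\mu$ and $\mu'$ be $\epsilon$-optimal at $y$ and $y'$ respectively. Put $u=y'-y$ and
$$\Delta=F(y)-U^{\mu'}(y),\qquad a_c=w_c^{\mu'}(y),\qquad\eta=\tau\sum_ca_cu_c^2 .$$
Define $\Delta'$, $a_c'$ and $\eta'$ by exchanging $(y,\mu)$ with $(y',\mu')$. For any counts and centers,
$$\Delta+\Delta'\lesssim\epsilon+d(\eta+\eta')+\sum_c\Big[\big(a_c+\eta+\tfrac1T\big)Y_c(y)+\big(a_c'+\eta'+\tfrac1T\big)Y_c(y')\Big].$$

*Proof.* Let $D=U^\mu-U^{\mu'}$ and $S=\Delta+\Delta'+\epsilon$. Near-optimality gives $S\le D(y)-D(y')+3\epsilon$.

Put $\gamma_c=\min\{|\partial_cD(y)|,|\partial_cD(y')|\}$. Integrate $D$ along the segment from $y$ to $y'$. Apply Lemma 3 to $\mu'$ with base point $y$, and to $\mu$ with base point $y'$. This gives
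$$S\le\sum_c|u_c|\gamma_c+O\big(\epsilon+d(\eta+\eta')\big).$$
Call $c$ *active* if $|u_c|\gamma_c>S/(2d)$. The other coins contribute at most $S/2$, so it suffices to bound $|u_c|\gamma_c$ for each active $c$.

Choose the power of two $r$ with $r/2<|u_c|\le r$, and set $h=2dr$. Both $\Delta+\epsilon$ and $\Delta'+\epsilon$ are at most $h\gamma_c$.

Let $A$ be the smallest level that is at least $\min\{1,2a_c+24\eta\}$, so that $A\lesssim a_c+\eta+1/T$. Define $A'$ in the same way from $a_c'$ and $\eta'$. By Lemma 3, $w_c^{\mu'}\le A$ and $w_c^\mu\le A'$ at both $y$ and $y'$. By symmetry we may assume $A=2^\ell A'$ with $\ell\ge0$.

For each of the $\ell+1$ levels $v\in[A',A]$, the pair $(\mu,\mu')$ is a $(v,h)$-kink at $y$ of size at least $\gamma_c/A$. The pair $(\mu',\mu)$ is an $(A,h)$-kink at $y'$ of size at least $\gamma_c/A$. Therefore
$$\gamma_c\le A\,\kappa_c^{(\ell)}(y,h),\qquad\gamma_c\le2^\ell A'\,\kappa_c^{(0)}(y',h).$$
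Since $|u_c|>r/2$, at least one of the following cases holds:

- $\ell\ge j$. Then $\gamma_c\le A\kappa_c^{(j)}(y,h)$.
- $|y_c-\hat y_c|>r/4$. Then we use $\gamma_c\le A\kappa_c^{(0)}(y,h)$.
- $\ell<j$ and $|y_c'-\hat y_c|>r/4$. Then $\gamma_c\le2^jA'\kappa_c^{(0)}(y',h)$.

In each case $|u_c|\gamma_c\le AY_c(y)+A'Y_c(y')$. ∎

### 7.4 Regret bounds

In both proofs below we write
$$\Delta_k=F(y^*)-U^{\mu_k}(y^*),\qquad u_k=y_k-y^*,\qquad\eta_k=\tau\sum_ca_{c,k}u_{k,c}^2 .$$

*Proof of Theorem 1.* Given the history before episode $k$, the pairs $(y^*,\Gamma(M^*))$ and $(y_k,\mu_k)$ are i.i.d., where $\Gamma$ is run with fresh randomness. The counts $n_{c,k}$ and centers $\hat y_c(n_{c,k})$ are fixed by that history. So when we apply Lemma 5 to these pairs, each primed term has the same expectation as its unprimed counterpart.

Let $Y_{c,n}$ denote $Y_c(y^*)$ with count $n$ and center $\hat y_c(n)$, and let $\overline Y_c=\sup_nY_{c,n}$. Summing over episodes and using Lemma 1,
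$$\mathbb E\sum_k\Delta_k\lesssim\epsilon T+\sum_c\sum_{n<T}\mathbb EY_{c,n}+\mathbb E\Big[\Big(d+\sum_c\overline Y_c\Big)\Big(1+\sum_k\eta_k\Big)\Big].\tag{7}$$

*The middle term.* Fix $r$. The index $j$ takes each value for at most $1+128/r^2$ counts $n$. By (2), the factor $2^j\mathbf 1\{\cdot\}$ in $Y_{c,n}$ has conditional expectation at most $2e^{-nr^2/32}$ given $M^*$. The terms with this $r$ therefore contribute
$$\lesssim r\min\{T,r^{-2}\}\sum_v\mathbb E\,\kappa_{c,v}(y^*,2dr)\lesssim\frac{dL}{\alpha}\min\{Tr^2,1\}\log T$$
to $\sum_{n<T}\mathbb EY_{c,n}$, where the last step is Lemma 4. Summing over $r$ and $c$ bounds the middle term of (7) by $O(d^2L\alpha^{-1}\log^2T)$.

*The supremum.* Since $\kappa\le2$, we have $Y_{c,n}\le8+2Q_n$, where
$$Q_n=\sum_rr\,2^j\,\mathbf 1\{|y_c^*-\hat y_c(n)|>r/4\}.$$
By (2) and Minkowski's inequality,
$$\|Q_n\|_4\lesssim\sum_rre^{-nr^2/128}\lesssim(n+1)^{-1/2}.$$
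The fourth powers are summable, so $\|\overline Y_c\|_4\lesssim1$.

*The second-order error.* Fix $c$. Let $E_c$ be the event that, for some $k\le N$, either $y=y^*$ or $y=y_k$ satisfies
$$n_{c,k}\big(y_c-\hat y_c(n_{c,k})\big)^2>4\log T .$$
For $y^*$ and a fixed $k$, this has probability at most $2T^{-3}$, by (2) and a union bound over $n$. The same holds for $y_k$, which has the same law given the history. Thus $\mathbb P(E_c)\le4T^{-2}$.

Outside $E_c$ we have $(n_{c,k}+1)u_{k,c}^2\lesssim\log T$. Hence
$$\sum_ka_{c,k}u_{k,c}^2\lesssim\log T\sum_{n<T}\frac{G_{c,n}}{n+1}+T\,\mathbf 1_{E_c}.$$
By Lemma 1 the right side has $L^2$ norm $O(\log^2T)$. It follows that $\|\sum_k\eta_k\|_2\lesssim\tau d\log^2T$.

By Cauchy–Schwarz, the last term of (7) is $O(\tau d^2\log^2T)$. Multiplying (7) by $8B\tau=16C\tau^2$ proves the theorem. ∎

*Proof of Theorem 3(a).* By (2), all the confidence sets contain $y^*$ except with probability $1/(10T)$. The exceptional event contributes $O(1)$ to $\mathbb E\sum_k\Delta_k$. Outside it, $F(y_k)\ge F(y^*)$ and $n_{c,k}u_{k,c}^2\le4\lambda$. Since $|d\theta_c/dy_c|\le3$, the algorithm is optimistic and $36\lambda$-accurate.

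Fix $k$ and let $Z=\{c:n_{c,k}\ge T^{2/3}\}$. On $Z$ we have $|u_{k,c}|\le r:=2\sqrt\lambda\,T^{-1/3}$. Let $z$ agree with $y_k$ on $Z$ and with $y^*$ elsewhere. Let $\mu^*$ be optimal for $y^*$, and put $D=U^{\mu^*}-U^{\mu_k}$.

The confidence set is a product, so it contains $z$. Hence $U^{\mu_k}(y_k)\ge U^{\mu^*}(z)$, and
$$\Delta_k\le D(y^*)-D(z)+U^{\mu_k}(y_k)-U^{\mu_k}(z).$$
Apply Lemma 3 to $\mu_k$ between $y^*$ and $y_k$, and to $\mu^*$ between $y^*$ and $z$. Together with Lemma 2, this gives
$$\Delta_k\le\sum_{c\in Z}r\,|\partial_cD(y^*)|+\sum_{c\notin Z}a_{c,k}|u_{k,c}|+O(d\eta_k+\tau d^2r^2).$$
If a term of the first sum exceeds $\Delta_k/(2d)$, then $(\mu^*,\mu_k)$ is a $(1,2dr)$-kink of size $|\partial_cD(y^*)|$, with $\epsilon=0$. The first sum is therefore at most $\Delta_k/2+r\sum_c\kappa_{c,1}(y^*,2dr)$.

Now sum over $k$. Lemmas 1 and 4, with $u_{k,c}^2\lesssim\lambda/(n_{c,k}+1)$, give
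$$\mathbb E\sum_k\Delta_k\lesssim Td^2r^2(\tau+L/\alpha)+d\sqrt\lambda\,T^{1/3}+\tau d^2\lambda\log T .$$
Substituting $r$ and multiplying by $16C\tau^2$ completes the proof. ∎

Theorem 3(b) is proved in Appendix B.

### 7.5 Lower bounds for optimism

**The instance.** Let $r=(10^{-5}/N)^{1/3}$, and let $s=2^{-b}$ satisfy $2r\le s\le1/4$. There is one coin, with unknown bias $\theta$. In each episode the agent commits to one of the following options.

- *Play safe.* The coin is flipped once with probability $r$, and heads pays one. The value is $r\theta$.
- *Bet on a forecast $q\in\{0,s,\dots,1-s\}$.* The coin is flipped twice, with outcomes $X_1,X_2$. The payment is $rX_1+r^2-(X_1-q)(X_2-q)$. The value is $r\theta+r^2-(\theta-q)^2$.

The bet is a variant of the quadratic scoring rule. It is at least as good as safe play only when $|\theta-q|\le r$.

This problem is a small instance. The action consists of a mode bit $e$ and the $b$ binary digits of $q$. The state consists of a four-valued clock, copies of the action bits, an enable bit, an outcome bit and the previous outcome bit. All bits start at zero.

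The first transition stores the action, and later actions have no effect. It also sets the enable bit to one if $e=1$, and to a Bernoulli$(r)$ draw otherwise. The second transition sets the enable bit to $e$, and the third clears it. In every transition the new outcome bit is Bernoulli$(\theta)$ if the current enable bit is one, and zero otherwise. So $\theta$ occupies a single row.

At step four the state contains $X_1$ and $X_2$, and the reward is
$$(1-e)X_1+e\big[rX_1+r^2-(X_1-q)(X_2-q)\big].$$
This is a polynomial of degree three in the state bits. It has $O(b^2)$ monomials, whose coefficients have absolute sum $O(1)$. Make each monomial a reward factor, gated by the clock and shifted by a constant to be nonnegative. The shifts add the same amount to every value, and we ignore them.

*Proof of Theorem 2.* Fix a forecast $p\in[1/4,3/4]$ and a parameter $\theta$ with $|\theta-p|\le r/2$. Let $\theta'=p+2r$ and $n_0=\lceil20Nr\rceil$. For large $T$,
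$$2\cdot10^{-4}\le n_0r^2\le5\cdot10^{-4}.$$

*Optimism excludes the right bet.* If a bet $q\le p$ is optimal for some $\tilde\theta$, then
$$V^*(\tilde\theta)=r\tilde\theta+r^2-(\tilde\theta-q)^2\le rq+\tfrac54r^2<r\theta'\le V^*(\theta').$$
Under $\theta'$, an optimistic algorithm therefore makes such a bet with probability at most $0.1$.

Let $E$ be the event that it bets on some $q\le p$ in an episode that starts with at most $n_0$ flips observed. This event is determined by the first $n_0$ flips and by independent randomness whose law does not involve the parameter. The relative entropy of one flip between $\theta$ and $\theta'$ is at most
$$\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le40r^2 .$$
By Pinsker's inequality, $\mathbb P_\theta(E)\le0.1+\sqrt{20n_0r^2}\le0.2$.

*The remaining options are costly.* Under $\theta$, safe play loses at least $3r^2/4$ relative to the bet $p$. A bet $q>p$ loses
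$$(q-p)(q+p-2\theta)\ge s(s-r)\ge s^2/2\ge3r^2/4 .$$
Safe episodes yield at most $Nr$ flips in expectation. By Markov's inequality, they yield at most $n_0/2$ flips with probability at least $0.9$. With probability at least $0.7$, this holds and $E$ fails. There are then two cases.

1. At most $n_0$ flips are observed in total. Then no bet $q\le p$ is ever made, and the regret is at least $3Nr^2/4\gtrsim1/r$.
2. More than $n_0$ flips are observed. By the end of the episode in which this happens, bets have supplied more than $n_0/2$ flips. So more than $n_0/4$ bets have been made, all with $q>p$. The regret is at least $n_0s^2/8\gtrsim s^2/r^2$.

As $p$ ranges over the forecasts in $[1/4,3/4]$, the parameters $\theta$ considered have total prior probability $\gtrsim r/s$.

For (a), take $s\in[\sqrt r,2\sqrt r)$. Both cases give regret $\gtrsim1/r$, so the expected regret is $\gtrsim1/s\gtrsim T^{1/6}$.

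For (b), let $s$ be the smallest power of two that is at least $\sqrt{128\beta/n_0}$. For large $T$ we have $2r\le s\le1/4$ and $s\lesssim r\sqrt\beta$. A bet $q>p$ requires $\theta_k\ge q-r$, and hence $\theta_k-\theta\ge s/4$. On the event in the definition of $\beta$-accuracy, this forces $n_{c,k}\le16\beta/s^2\le n_0/8$. Every bet increases the count, so there are at most $1+n_0/8\le n_0/4$ such bets.

This excludes the second case, so the first holds with probability at least $0.6$. The expected regret is $\gtrsim1/s\gtrsim T^{1/3}/\sqrt\beta$. ∎

In the instance of Corollary 1, safe play and the nearest bet differ in value by at most $s^2=\tilde O(T^{-2/3})$ for every $\theta$, and one of them is optimal. A bound that scales with the inverse gap is therefore polynomial in $T$ on this instance, even after averaging over the prior.

## 8 Conclusion

Under smooth priors, posterior sampling learns every factored MDP with regret polynomial in the number of parameters and of order $\log^2T$. Optimism over models cannot do so for any choice of confidence sets, and for sets of the usual width its exponent is $1/3$. The standard reduction from posterior sampling to optimism can thus lose an exponential factor.

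Several questions remain. First, we have not shown that the dependence on $d$ and $\tau$ in Theorem 1 is optimal. Second, for confidence sets of unrestricted width we place the exponent only between $1/6$ and $1/3$. Third, our hard instances have known rewards and partly known dynamics, and we do not know whether the separation persists when every entry is drawn from a diffuse prior. Finally, like [2], we assume a known graph and access to a planner.

## A Bounding the Hellinger distance

We prove (4). By continuity we may take $x$ and $y$ in the interior. Put $u=x-y$, and let $Q$ be the sum of $u_c^2$ over all flips of unknown coins in an episode. Since $\mathbb E_yQ\le\tau\sum_cw_c^\mu(y)u_c^2$, it suffices to show that $H(x,y)^2\le12\,\mathbb E_yQ$.

Halt the episode just before any flip that would take the running sum above one. Let $Q^\circ\le\min\{1,Q\}$ be the resulting sum. Let $P_t^\circ$ be the law of the halted record at $y+tu$, and put $I(t)=\mathbb E_{y+tu}Q^\circ$.

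As in the proof of (3), the score $\partial_t\log P_t^\circ$ has second moment $4I(t)$. Consequently
$$\big\|\partial_t\sqrt{P_t^\circ}\big\|_2^2=I(t),\qquad|I'(t)|\le\sqrt{4I(t)\,\mathbb E_{y+tu}(Q^\circ)^2}\le2I(t).$$
It follows that $I(t)\le e^{2t}\,\mathbb E_yQ$, and so
$$\big\|\sqrt{P_1^\circ}-\sqrt{P_0^\circ}\big\|_2\le(e-1)\sqrt{\mathbb E_yQ}.$$

The event $\{Q>1\}$ is determined by the halted record, and $P_y(Q>1)\le\mathbb E_yQ$. The last display then gives $P_x(Q>1)\le e^2\,\mathbb E_yQ$. Outside this event the halted and full records coincide. Therefore
$$H(x,y)^2\le\big((e-1)^2+e^2+1\big)\,\mathbb E_yQ\le12\,\mathbb E_yQ .\qquad∎$$

## B The lower bound for all algorithms

We prove Theorem 3(b). Take $\tau=1$ and two actions. One pays $1/2$, and the other pays Bernoulli$(\theta)$ with $\theta$ uniform on $[0,1]$.

For $g\in[T^{-1/4},1/4]$, let $R_\pm$ be the expected regret and $P_\pm$ the law of the history at $\theta=1/2\pm g$. Let $n$ be the number of plays of the unknown action. Then
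$$\mathrm{KL}(P_-\|P_+)\le16g^2\,\mathbb E_-n=16gR_- .$$
The Bretagnolle–Huber inequality [22, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two laws $P,P'$ and any event $E$. Taking $E=\{n>T/2\}$ gives
$$R_-+R_+\ge\frac{gT}4e^{-16gR_-}.$$
Thus $x=g(R_-+R_+)$ satisfies $xe^{16x}\ge\sqrt T/4$, so $x\gtrsim\log T$ for large $T$. Integrating over $g$,
$$\mathbb E[\mathrm{Regret}(T)]\gtrsim\int_{T^{-1/4}}^{1/4}\frac{\log T}{g}\,dg\gtrsim\log^2T.\qquad∎$$
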